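\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\Sg}{\mathbb{S}}
\newcommand{\w}{\omega}
\newcommand{\Act}{\mathit{Act}}
\newcommand{\st}[1]{\mathsf{#1}}
\newcommand{\Sel}{\mathrm{Select}}

\begin{document}
\title{The Size of Controllers for Ordinal Automata}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Cachat solved the control problem of Demri and Nowak in time doubly exponential in the number $n$ of states of the ordinal automaton of forbidden behaviors, and asked whether his bounds are tight. We show that the worst-case size of a smallest controller, over automata of all levels, is $2^{\Theta(n^{3/2}2^n)}$. A controller can be synthesized within this time, up to a polynomial in the size of the alphabet. Deciding whether one exists also requires time doubly exponential in $n$.
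\end{abstract}

\section{Introduction}

\paragraph{Control of Zeno systems.}
A bouncing ball performs infinitely many actions before it comes to rest, while a computer supervising it performs one action per clock tick. Demri and Nowak \cite{DN} describe such a system by an ordinal automaton of level $k$, which reads words of length $\w^k$, and its specification by a formula of $\mathrm{LTL}(\w^k)$. The controller is consulted once every $\w^{k-1}$ steps and sees only some of the actions.

\paragraph{Known bounds.}
Cachat \cite{Cachat} showed how to synthesize such controllers. His measure is the number $n$ of states of the product $\A$ of the system with an automaton for the negated specification. For a fixed set of actions he states the bounds $2^{O(n^8 8^n)}$ for time and $2^{O(n^6 4^n)}$ for the size of the controller. He leaves open whether double exponentials are needed.

His proof gives somewhat more. Let $m$ be the number of sets of states from which a limit transition leads to a final state. The proof determinizes a B\"uchi automaton with $O(n^2m)$ states. This yields controllers of size $2^{O(n^2m\log(nm))}\le 2^{O(n^32^n)}$, and the parity game algorithm of \cite{CJKLS} brings the time down accordingly. We know of no better bound.

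\paragraph{Our contribution.}
Let $\ell$ be the length of an explicit description of $\A$, alphabet included, and let
\[
N=n\cdot\min\{m,\beta(n)\},\qquad\text{where }\ \beta(n)=\tbinom{n}{\lfloor n/2\rfloor}=\Theta(2^n/\sqrt n).
\]
\begin{itemize}
\item At every level the control problem can be solved in time $N^{O(N)}\ell^{O(1)}$, with controllers of size $N^{O(N)}\le 2^{O(n^{3/2}2^n)}$ (Theorem~\ref{th:up}).
\item For all large $n$ and all $m\ge2$, size $N^{\Omega(N)}$ is necessary, already at level~1 (Theorem~\ref{th:mem}). So for synthesis both exponents are optimal up to a constant factor.
\item No algorithm decides the existence of a controller in time $2^{o(2^n/n^{3/2})}\ell^{O(1)}$ (Theorem~\ref{th:time}). This needs no complexity assumption.
\item At each fixed level $k\ge2$ we obtain weaker lower bounds: size $2^{2^{n-O(\log n)}}$, and doubly exponential time for the decision (Theorem~\ref{th:level}).
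\end{itemize}
The main new step in the upper bound is that a chain of alternately accepting and rejecting loops gives rise to $n$ union-free families of sets. Such chains therefore have length $O(N)$. For the lower bounds we make the limit transitions act as an addressable memory of $\Omega(N)$ cells, at the cost of only ten auxiliary states.

\paragraph{Related work.}
Games of ordinal length with perfect information are solved in \cite{CH,Rab}, and satisfiability over ordinals is treated in \cite{DR}. The exponential cost of imperfect information goes back to Reif \cite{Reif}. Boker \cite{Boker} studies translations of Muller automata when the acceptance table counts toward the size. Closest in spirit to our lower bounds is the doubly exponential bound of Safra and Vardi \cite{SV} for complementing automata with Boolean acceptance conditions, which also exploits the acceptance condition of a small nondeterministic automaton.

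We use several known tools: Safra's construction \cite{Safra} with the counters of \cite{KPV}, Wagner's chains of loops \cite{Wagner}, the alternating cycle decomposition \cite{CCF}, Kleitman's bound on union-free families \cite{Kleitman}, and the factorial memory argument for Muller and Streett games \cite{DJW,Horn}.

\paragraph{Plan of the paper.}
Section~\ref{sec:def} fixes the definitions. Section~\ref{sec:up} gives the algorithm and Section~\ref{sec:low} the hard examples. The routine parts of the upper bound are proved in the Appendix.

\section{Ordinal Automata and Their Control}\label{sec:def}

\subsection{Ordinal Automata}

An ordinal automaton has a finite set $Q$ of states, an alphabet $\Sigma$, one-step transitions $\delta\subseteq Q\times\Sigma\times Q$, limit transitions $E\subseteq 2^Q\times Q$, a set $I$ of initial states and a set of final states. A \emph{path} on a word of length $\alpha$ assigns a state to each position $\gamma\le\alpha$. It follows $\delta$ from $\gamma$ to $\gamma+1$. At a limit position it is in a state $q$ with $(P,q)\in E$, written $P\to q$, where $P$ is the set of states occurring cofinally before that position. A word is accepted if it labels a path from an initial to a final state.

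The automaton has \emph{level} $k\ge1$ if its states can be given levels in $\{0,\dots,k\}$ as follows. Final states have level $k$. One-step transitions lead from levels below $k$ to level $0$. For $P\to q$, the level of $q$ is one more than the largest level in $P$.

The \emph{lifting} to level $k\ge 2$ of an automaton of level 1 replaces each state $q$ of level 0 by copies $\langle0,q\rangle,\dots,\langle k-1,q\rangle$, the last of which is initial if $q$ is. A transition from $q$ to $q'$ becomes one from $\langle k-1,q\rangle$ to $\langle0,q'\rangle$. For $i<k-1$, every letter leads from $\langle i,q\rangle$ to $\langle0,q\rangle$, and $\{\langle0,q\rangle,\dots,\langle i,q\rangle\}\to\langle i+1,q\rangle$. In an original limit transition $P\to f$, the set $P$ is replaced by the set of all copies of its states. The lifting accepts a word $w$ of length $\w^k$ iff the original automaton accepts $(w(\w^{k-1}i))_{i<\w}$ \cite{DN}.

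\subsection{Control Problem}

The actions form a finite set $\Act$, with controllable and observable subsets $\Act_c\subseteq\Act_o\subseteq\Act$. The system $\A_{\mathcal S}$ is an automaton of level $k$ over $2^{\Act}$, and $\psi$ is its specification. Following \cite{Cachat}, we take as \emph{instance} the automaton $\A=\A_{\mathcal S}\times\A_{\neg\psi}$ of level $k$, whose states are pairs of states of equal level. It accepts the behaviors that must be prevented. The syntax of the logic plays no further role. The automata of Section~\ref{sec:low} are instances: take $\A_{\mathcal S}=\A$ and $\psi=\mathit{false}$, so that $\A_{\neg\psi}$ has one state per level.

A \emph{controller} is a transition system over $2^{\Act_o}$ with at least one initial state. All its infinite paths from initial states count as executions, so its limit transitions are left implicit. It must satisfy three conditions.
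\begin{description}
\item[(obs)] Each state has a loop labeled $\emptyset$.
\item[(unc)] For each $o\subseteq\Act_o\setminus\Act_c$, each state has a transition labeled $o\cup c$ for some $c\subseteq\Act_c$.
\item[(prod)] If $\A$ accepts a word $w$ of length $\w^k$, then no execution is labeled by $(w(\w^{k-1}i)\cap\Act_o)_{i<\w}$.
\end{description}
The \emph{control problem} is to output a controller or report that there is none. The size of a controller is its number of states. The game in \cite{Cachat} also lets the controller react to an empty observation. That variant reduces to the one above by adding a fresh observable, uncontrollable action to every transition of $\A$. Our lower bounds apply to it unchanged.

A \emph{top set} of $\A$ is a set $P$ with $P\to f$ for some final state $f$. We write $\F$ for the family of top sets, $n=|Q|$ and $m=|\F|$. The length $\ell$ counts the alphabet $2^{\Act}$ and all transitions of both kinds. We assume $m\ge1$, and hence $n>k$.

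\section{Synthesizing Small Controllers}\label{sec:up}

\subsection{From the Automaton to a Game}

\paragraph{Summaries.}
As in \cite{Cachat}, we summarize what happens between two moves of the controller. Let $\Sg$ be the finite semigroup of subsets of $Q\times2^Q\times Q$, with product
\[
ee'=\{(q,P\cup P',q''):\exists q'\ (q,P,q')\in e,\ (q',P',q'')\in e'\}.
\]
The \emph{support} of a path is the set of states at its positions other than the last. For $a\subseteq\Act_o$, let $T_a$ consist of the triples $(q,P,q')$ for which some path from $q$ to $q'$ with support $P$ reads a word of length $\w^{k-1}$ whose first letter has observable part $a$.

A \emph{$T$-run} on $a_0a_1\cdots$ is a sequence of triples $(q_i,P_i,q_{i+1})\in T_{a_i}$. Its \emph{limit set} consists of the states lying in infinitely many $P_i$, and the run is accepting if this set is in $\F$. Condition (prod) says that no label of an execution has an accepting $T$-run from $I$.

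\paragraph{Game.}
Let $\Gamma=\{a\subseteq\Act_o:a\not\subseteq\Act_c\}$. If $\Gamma$ is empty, it suffices to test the controller that only loops on $\emptyset$, which Lemma~\ref{lem:sum} below does. Otherwise we absorb the loops required by (obs) into the summaries. Add a state $\top$ to $Q$ and the set $\{\top\}$ to $\F$; this changes $N$ by a constant factor. For $a\in\Gamma$ put
\[
\tau(a)=\bigcup_{j\ge0}T_\emptyset^{\,j}T_a\ \cup\ \{(q,\{\top\},\top):q\in Q_\emptyset\cup\{\top\}\},
\]
where $Q_\emptyset$ is the set of states from which $\emptyset^\w$ has an accepting $T$-run. Extend $\tau$ to a morphism $\Gamma^+\to\Sg$, and let $L\subseteq\Gamma^\w$ be the set of words with an accepting $\tau$-run from $I$.

In each turn of the game the environment (Env) picks a nonempty $o\subseteq\Act_o\setminus\Act_c$, and then the controller (Cont) picks $c\subseteq\Act_c$. Cont wins if the sequence of letters $o\cup c$ is not in $L$. The next three lemmas are proved in the Appendix.

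\begin{lemma}\label{lem:game}
Every controller yields a winning Mealy machine for Cont on the same set of states, finite or not, and conversely.
\end{lemma}

For $e\in\Sg$, let $e[F]$ be the set of pairs $(q,q')$ with $(q,P,q')\in e$ for some $P\subseteq F$. Define $e[F,p]$ in the same way, with $p\in P\subseteq F$.

\begin{lemma}\label{lem:sum}
The set $Q_\emptyset$ and the relations $\tau(a)[F]$ and $\tau(a)[F,p]$, for $F\in\F\cup\{Q\}$ and $p\in F$, can be computed in time $\ell^{O(1)}$.
\end{lemma}

A Rabin pair consists of \emph{forbidden} transitions, to be taken finitely often, and \emph{required} transitions, one of which must be taken infinitely often. A run of a Rabin automaton is accepting if it satisfies some pair.

\begin{lemma}\label{lem:rabin}
A complete deterministic Rabin automaton $\R$ for $L$, with $n^{O(nm)}$ states and $O(nm)$ pairs, can be computed in time $n^{O(nm)}\ell^{O(1)}$.
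\end{lemma}

\subsection{Alternating Chains Are Short}

Recording an order on all pairs of $\R$ would cost up to $2^{\Theta(n^22^n)}$ states. We avoid this by bounding how often acceptance can alternate. A \emph{loop} of $\R$ is the set of transitions of a reachable nonempty closed walk. It is \emph{accepting} if repeating that walk forever satisfies some pair, and \emph{rejecting} otherwise.

\begin{lemma}\label{lem:chain}
If the loops $C_1\subset\dots\subset C_h$ are alternately accepting and rejecting, then $h=O(N)$.
\end{lemma}

\begin{proof}
Fix a state $d$ on $C_1$, a word $u$ leading to $d$, and words $v_i$ labeling closed walks at $d$ with transition set $C_i$. Choose $\kappa\ge1$ such that $e^\kappa$ is idempotent for all $e\in\Sg$. Put
\[
w_1=v_1^\kappa,\qquad w_i=(w_{i-1}v_iw_{i-1})^\kappa,\qquad e_i=\tau(w_i).
\]
Then $e_ie_j=e_je_i=e_j$ for $i\le j$. Moreover $uw_hw_i^\w\in L$ iff $C_i$ is accepting.

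Let $I'$ be the set of states reached from $I$ by a triple of $\tau(uw_h)$. Since $e_he_i=e_h$, a triple of $e_i$ that starts in $I'$ also ends in $I'$. Write $\Lambda_i(q)=\{P:(q,P,q)\in e_i\}$. We have
\begin{gather}
P\in\Lambda_i(q),\ P'\in\Lambda_j(q),\ i\le j\ \Longrightarrow\ P\cup P'\in\Lambda_j(q),\label{eq:un}\\
C_i\text{ is accepting}\iff\Lambda_i(q)\cap\F\ne\emptyset\text{ for some }q\in I'.\label{eq:acc}
\end{gather}
Only the forward implication of (\ref{eq:acc}) needs an argument. In an accepting run on $uw_hw_i^\w$, some $q\in I'$ occurs infinitely often between two factors $w_i$. Two such occurrences, late enough and far enough apart, enclose exactly the limit set. This set is in $\Lambda_i(q)$ because $e_i$ is idempotent.

\smallskip\noindent\emph{Choice of witnesses.}
We claim that for accepting $C_i$ there are $q_i\in I'$ and $F_i\in\Lambda_i(q_i)\cap\F$ such that
\begin{equation}\label{eq:wit}
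\Lambda_l(q_i)\text{ contains a subset of }F_i\text{ for every }l\le i.
\end{equation}
Start with $q$ and $F\in\Lambda_i(q)\cap\F$ given by (\ref{eq:acc}). Suppose that the property holds for $j\le l\le i$, as it does for $j=i$, and that $j>1$. Take $P\in\Lambda_j(q)$ with $P\subseteq F$, and factor $(q,P,q)$ according to $e_j=e_{j-1}^{\,n+1}e_j$. Some state $q'$ occurs twice among the states reached after $1,\dots,n+1$ factors. Hence there are $P_0,P_1,P_2\subseteq F$ with
\[
(q,P_1,q')\in e_{j-1},\qquad(q',P_0,q')\in e_{j-1},\qquad(q',P_2,q)\in e_j.
\]
Thus $q'\in I'$ and $P_0\in\Lambda_{j-1}(q')$. For $l\ge j$ and $P'\in\Lambda_l(q)$ we get $P_2\cup P'\cup P_1\in\Lambda_l(q')$, because $e_je_le_{j-1}=e_l$. In particular $F\in\Lambda_i(q')$. So $q'$ has the property for $j-1\le l\le i$, and the claim follows by downward induction.

\smallskip\noindent\emph{The witnesses at one state are union-free.}
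Fix $q$, and consider only the accepting indices $i$ with $q_i=q$.

First, $i<j$ implies $F_j\not\subseteq F_i$. Otherwise (\ref{eq:wit}) gives $P\in\Lambda_{i+1}(q)$ with $P\subseteq F_j\subseteq F_i$. Then $F_i=F_i\cup P\in\Lambda_{i+1}(q)$ by (\ref{eq:un}), which contradicts (\ref{eq:acc}) as $C_{i+1}$ is rejecting. So the sets $F_i$ are distinct, and there are at most $m$ of them.

Second, no $F_i$ is the union of two proper subsets $F_j$ and $F_l$. Otherwise $j,l<i$ by the first point. Take $P\in\Lambda_{i-1}(q)$ with $P\subseteq F_i$. Then $F_i=F_j\cup F_l\cup P\in\Lambda_{i-1}(q)$, although $C_{i-1}$ is rejecting.

\smallskip\noindent\emph{Counting.}
A union-free family has $O(\beta(n))$ members \cite{Kleitman}; we recall the short argument. Split $Q$ into halves of sizes $n_1=\lfloor n/2\rfloor$ and $n_2=\lceil n/2\rceil$. Suppose a member had a proper subset in the family agreeing with it on the first half, and another agreeing with it on the second. It would then be their union. So each member is, for one of the halves, minimal among the members with the same trace on that half. By Sperner's theorem there are at most $2^{n_1}\beta(n_2)+2^{n_2}\beta(n_1)=O(\beta(n))$ members.

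Summing over $q$, there are $O(N)$ accepting indices.\qed
\end{proof}

\subsection{Solving the Game}

The \emph{alternating cycle decomposition} of $\R$ is a forest of loops. Its roots are the maximal loops, and the children of a loop are its maximal subloops of the opposite status. For a state $d$, let $t_d$ be the tree of those nodes that pass through $d$. We use the following result of \cite{CCF}. If the forest has height $h$, then $\R$ is equivalent to a deterministic parity automaton with $O(h)$ priorities, whose states are the pairs of a reachable state $d$ and a leaf of $t_d$ (with a single state for $d$ if $t_d$ is empty). Its transitions are read off the forest in polynomial time.

Let $\R$ have $b$ pairs. Two rejecting loops through $d$ have a rejecting union, so an accepting node has at most one child in $t_d$. Two loops through $d$ that satisfy the same pair have a union that satisfies it, so a rejecting node has at most $b$ children in $t_d$. By Lemma~\ref{lem:chain}, the tree $t_d$ has $b^{O(N)}$ leaves.

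Playing the game on this parity automaton gives a parity game, and such games are positionally determined \cite{EJ}. A positional strategy of Cont is a Mealy machine on the states of the parity automaton. The count in the Appendix then gives our upper bound.

\begin{theorem}\label{th:up}
Let $N=n\cdot\min\{m,\beta(n)\}$. Given $\A$, the control problem can be solved in time $N^{O(N)}\ell^{O(1)}$. If there is a controller, even an infinite one, then the algorithm returns one with $N^{O(N)}\le2^{O(n^{3/2}2^n)}$ states. The constants do not depend on the level.
\end{theorem}

\section{Hard Examples}\label{sec:low}

\subsection{Programs}

Let $X=\{1,\dots,\nu\}$ and $r=\lfloor\nu/2\rfloor$. An \emph{address} is a subset of $X$ of size $r$. Fix a family $\K$ of addresses, a set $D\subset X$ of \emph{columns}, and a set $Z=\{\st x,\st y,\st s,\st t,\st u,\st v,\st g\}$ of seven more states. We call $\st x$ and $\st y$ \emph{registers}.

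A \emph{program} has a finite set $V$ of locations, one of which is initial and some of which may be declared losing. Each location $\sigma$ has a set $U(\sigma)$, consisting of $D\cup Z$ and at most one further state of $X$. At $\sigma$, Env picks a move from a finite set $O$, and then Cont picks one from a finite set $C$. These moves determine the next location $\sigma'$ and a relation $\rho\subseteq U(\sigma)\times U(\sigma')$.

A \emph{thread} of a play is a sequence of states that starts at any time and follows the successive relations. It is \emph{bad} if it is infinite and the set of states it visits infinitely often is $S\cup Z$ for some $S\in\K$. Cont wins if no losing location is visited and no thread is bad.

Each extra state of the automaton costs a constant factor in the exponent of our bounds. The next lemma stores the location in those states of $X$ that are momentarily unused.

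\begin{lemma}\label{lem:prog}
Let $|V|\le\beta(\nu-|D|-1)$. From the program and $\K$ one can build, in polynomial time, an instance of level 1 with $\nu+10$ states and $|\K|+1$ top sets that has a controller iff Cont wins the program. Every controller yields a winning Mealy machine for the program on the same states.
\end{lemma}

\begin{proof}
Choose pairwise distinct sets $W(\sigma)$ with $U(\sigma)\subseteq W(\sigma)\subseteq X\cup Z$, each having exactly $1+\lfloor(\nu-|D|-1)/2\rfloor$ elements in $X\setminus D$. Each location has at least $\beta(\nu-|D|-1)$ candidates, so a greedy choice succeeds.

The states are those of $X\cup Z$, two states $\st z$ and $\st{err}$, and a final state. The top sets are $\{\st{err}\}$ and the sets $S\cup Z$ with $S\in\K$. The initial states are $\st z$ and those of $W(\sigma_0)$, where $\sigma_0$ is the initial location.

All actions are observable. Using logarithmically many actions, map the nonempty sets of uncontrollable actions onto $O$, and the sets of controllable actions onto $V\times C$. Letters without an uncontrollable action have no transition. Every other letter \emph{claims} a location $\sigma$ and gives two moves, which determine $\sigma'$ and $\rho$. Its transitions are:
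\begin{itemize}
\item the pairs of $\rho$, and loops on $\st z$ and $\st{err}$;
\item from $\st z$ to every state of $W(\sigma')$, and also to $\st{err}$ if $\sigma$ is losing;
\item from every state of $(X\cup Z)\setminus W(\sigma)$ to $\st{err}$.
\end{itemize}
As long as all claims have been true and none was losing, the reachable states at location $\sigma$ are exactly those of $\{\st z\}\cup W(\sigma)$. The sets $W(\sigma)$ are pairwise incomparable. So a false claim makes $\st{err}$ reachable, as does a losing location, and then Env wins. In all other plays, the accepting runs are exactly those that wait in $\st z$ for zero or more steps and then follow a bad thread. Now apply Lemma~\ref{lem:game} and, to obtain a finite controller, Theorem~\ref{th:up}.\qed
\end{proof}

\paragraph{Selecting.}
For an address $S$, a column $q$ and a register $\xi$, the routine $\Sel(S,q,\xi)$ is the following sequence of $2\nu+2$ relations. In each of them, a state of $D\cup\{\st x,\st y,\st t,\st u,\st v\}$ whose successors are not specified is related only to itself.
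\begin{enumerate}
\item In the opening step, $q\to\st t$ and $q\to\st u$.
\item For $p=1,\dots,\nu$ there is a stage of two steps.
\begin{itemize}
\item If $p\in S$: first $\st t\to p$, then $p\to\st t$.
\item If $p\notin S$: first $\st u\to p$ and $\st u\to\st u$, then $p\to\st v$.
\item If $p\in D$, in addition: first $p\to\st s$, then $\st s\to p$.
\end{itemize}
\item In the closing step, $\st t\to\xi$ and $\st v\to q$, while $\st u$ has no successor.
\end{enumerate}
Call a thread \emph{confined} to an address $S_0$ if it stays in $S_0\cup Z$.

\begin{lemma}\label{lem:sel}
From each state $q_0\in(D\cap S_0)\cup\{\st x,\st y\}$, some thread confined to $S_0$ crosses $\Sel(S,q,\xi)$. If $(S_0,q_0)=(S,q)$, every such thread visits all of $S$ and ends in $\xi$. Otherwise every such thread ends in $q_0$. None visits $\st g$.
\end{lemma}

\begin{proof}
If $q_0\ne q$, the thread stays in $q_0$, except for a detour through $\st s$ at stage $q_0$ if $q_0$ is a column. Let $q_0=q$. The route through $\st t$ visits all of $S$ and ends in $\xi$; it is confined iff $S\subseteq S_0$. A surviving route through $\st u$ visits one freely chosen $p\notin S$ and ends in $q$; it can be confined iff $S_0\not\subseteq S$. Since $|S|=|S_0|$, these conditions mean $S=S_0$ and $S\ne S_0$.\qed
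\end{proof}

\paragraph{Flagging.}
\emph{Flagging} a register $\xi$ into a column $q$ takes eight steps. Throughout, the columns are related to themselves, while $\xi$ is led through $\st x,\st y,\st s,\st t,\st u,\st v,\st g$ in turn and then to $q$. In the first step the other register is either sent to a column or \emph{dropped}, that is, given no successor. The relations contain no other pairs.

A \emph{round} consists of a selection into $\st x$, a selection into $\st y$ and a flagging. Every thread that completes a round ends it in a column.

\subsection{Large Controllers}

An \emph{item} is a pair of an address and a column. The \emph{queue program} has no losing location and repeats the following round. Env offers two items $(S,q)$ and $(S',q')$, and the program runs $\Sel(S,q,\st x)$ and $\Sel(S',q',\st y)$. Env names each column in the opening step and decides at stage $p$ whether $p$ belongs to the address. A counter overrides these decisions where needed, so that exactly $r$ elements are chosen. Then Cont either drops $\st x$ and flags $\st y$ into $q'$, or drops $\st y$ and flags $\st x$ into $q$. We say that the item of the dropped register is \emph{served} and the other one is \emph{postponed}.

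A location stores $q$, $q'$, the stage, the counter and a bounded amount of further information. Addresses are not stored, so $|V|=O(|D|^2\nu^2)$. The counting argument in the next proof follows \cite{DJW,Horn}.

\begin{lemma}\label{lem:queue}
Cont wins the queue program. Every winning Mealy machine has at least $|J|!$ states, where $J=\{(S,q):S\in\K,\ q\in S\cap D\}$.
\end{lemma}

\begin{proof}
Let Cont keep all items in a queue. She serves the offered item that is nearer to the front and moves it to the back. If the two items coincide, she drops $\st x$. Suppose there is a bad thread. It is eventually confined to some $S$, and by Lemma~\ref{lem:sel} it starts all late rounds in the same column $q$. As it survives, the item $(S,q)$ is served only finitely often. As it visits $\st g$ infinitely often, $(S,q)$ is postponed infinitely often. But after its last service, each postponement moves $(S,q)$ forward and nothing moves it back, a contradiction.

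Now take a finite winning machine, and let Env offer only pairs of distinct items of $J$. On the states reachable at the starts of rounds we obtain a deterministic machine that reads such pairs. It has the following property:
\begin{center}
$(*)$\quad every item postponed on a closed walk is also served on it.
\end{center}
Indeed, let Env repeat forever a walk that postpones $(S,q)$ and never serves it. By Lemma~\ref{lem:sel}, a thread from $q$ confined to $S$ survives. It visits all of $S\cup Z$ at each postponement, so it is bad.

We show by induction on $|J|$ that a nonempty finite machine with $(*)$ has at least $|J|!$ states. This is clear for $|J|\le1$. For $i\in J$, delete the transitions that serve $i$, and let $M_i$ be a bottom strongly connected component of what remains. Each remaining transition from $M_i$ lies on a closed walk that does not serve $i$, so by $(*)$ it does not postpone $i$. Hence in $M_i$ every pair containing $i$ is answered by serving $i$. Considering the pair $(i,j)$ shows that $M_i\cap M_j=\emptyset$ for $i\ne j$. Finally, $M_i$ is closed under pairs from $J\setminus\{i\}$, so it has at least $(|J|-1)!$ states.\qed
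\end{proof}

\begin{theorem}\label{th:mem}
For all sufficiently large $n$ and all $m\ge2$, there is an instance of level 1, with $n$ states and at most $m$ top sets, that has a controller and whose controllers all have $N^{\Omega(N)}$ states, where $N=n\cdot\min\{m,\beta(n)\}$. For $m\ge\beta(n)$ this bound is $2^{\Omega(n^{3/2}2^n)}$. The alphabet has size polynomial in $n$.
\end{theorem}

\begin{proof}
Take $\nu=n-10$ and $|D|=r$. Then $|V|=O(\nu^4)$, which is at most $\beta(\nu-r-1)$ for large $\nu$. Let $\K$ consist of the $\min\{m-1,\beta(\nu)\}$ addresses with the largest intersections with $D$. The average intersection over all addresses has size $r^2/\nu$, and $\beta(\nu)\ge2^{-10}\beta(n)$. Hence $|J|\ge|\K|\,r^2/\nu=\Omega(N)$. Apply Lemmas~\ref{lem:prog} and~\ref{lem:queue}.\qed
\end{proof}

An automaton of level 1 is an ordinary nondeterministic Muller automaton. The determinization of Section~\ref{sec:up} applies to any such automaton, and a deterministic parity automaton for $L$ gives a controller with no more states whenever one exists. So the worst-case cost of translating $n$-state Muller automata over arbitrary finite alphabets into deterministic parity automata is also $2^{\Theta(n^{3/2}2^n)}$ states.

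\subsection{Deciding Existence}

Theorem~\ref{th:mem} bounds the time for synthesis through the size of the output. To treat the decision problem we store a Turing tape in the threads.

Fix an alternating one-tape machine with tape alphabet $\{1,2\}$, in which every nonhalting state has a transition for both symbols. Consider an input on which it uses $K$ cells and all computations halt. Let $D=\{1,2\}$, and let $\K$ consist of distinct addresses $S_1,\dots,S_K$ containing $D$.

An \emph{access} to cell $j$, \emph{announcing} $b$ and \emph{writing} $b'$, is the following round: run $\Sel(S_j,b,\st x)$ and $\Sel(S_j,3-b,\st y)$, then send $\st x$ to column $b'$ and flag $\st y$ into column $b'$. The access is a \emph{lie} if cell $j$ has been written before and $b$ is not the last symbol written there.

By Lemma~\ref{lem:sel}, a thread confined to $S_j$ can cross every access. It keeps its column during accesses to other cells, and ends an access to $j$ in the column just written. After one complete access to $j$, it therefore visits $\st g$ exactly during the lies about cell $j$, and in each of these it visits all of $S_j\cup Z$. So a play has a bad thread iff it contains infinitely many lies.

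The program first writes the initial tape by $K$ accesses, with announcements made by Cont. It then simulates the machine, keeping the state and the head position in its location. Cont announces the scanned symbol. A transition is picked by Cont in existential states and by Env in universal ones, and the corresponding access is made. The steps used for these choices carry the identity relation on $D$. Rejecting or leaving the tape is losing. The program starts afresh upon acceptance, and Env may order a fresh start after any simulated step.

If the machine accepts, Cont wins by never lying and following an accepting strategy. If it rejects, Env follows a rejecting strategy and orders a fresh start after each lie in a simulation. Every simulation then reaches a losing location or contains a lie, so Env wins.

\begin{theorem}\label{th:time}
No algorithm decides the existence of a controller in time $2^{o(2^n/n^{3/2})}\ell^{O(1)}$, even for instances of level 1. Measured in $\ell$, the problem is \textsc{exptime}-complete.
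\end{theorem}

\begin{proof}
The program has at most $cK\nu$ locations, where $c\ge1$ depends only on the machine. Take the least $\nu\ge4$ with $cK\nu\le\beta(\nu-3)$. For large $K$ there are then enough addresses containing $D$, since there are $\Theta(\beta(\nu))$ of them. Lemma~\ref{lem:prog} gives, in time $K^{O(1)}$, an instance with $2^n/n^{3/2}=O(K)$ that has a controller iff the machine accepts.

For space bounds $s(\lambda)\ge\lambda$ in the input length $\lambda$, alternating space $O(s)$ equals deterministic time $2^{O(s)}$ \cite{CKS}. Polynomial $s$ gives \textsc{exptime}-hardness, and membership follows from Theorem~\ref{th:up}. By the time hierarchy theorem, some language is decidable in time $2^{2\lambda}$ but not in time $2^\lambda$. For this language $K=O(\lambda)$, so an algorithm as in the statement would decide it in time $2^{o(\lambda)}$.\qed
\end{proof}

\subsection{Higher Levels}

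Lifting carries these examples to level $k$, but multiplies the number of states by $k$. For the size of controllers, most of this loss can be avoided by not lifting the states of $X\setminus D$.

\begin{theorem}\label{th:level}
Fix $k\ge2$. The following hold for instances of level $k$ with at most $n$ states, for large $n$ and with constants depending on $k$.
\begin{enumerate}
\item For $2\le m\le2^{n/(2k)}$, some instance with at most $m$ top sets has a smallest controller of size $(nm)^{\Omega(nm)}$.
\item Existence of a controller cannot be decided in time $2^{2^{o(n)}}\ell^{O(1)}$.
\item Some instance has a smallest controller of size at least $2^{2^{n-O(\log n)}}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Lifting preserves the controllers and the number of top sets, and increases $\ell$ polynomially. The first two items follow by lifting the instances of Theorems~\ref{th:mem} and~\ref{th:time} with $\lfloor n/k\rfloor$ states.

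For the third, take the queue program with $D=\{1\}$, and let $\K$ consist of all addresses containing $1$. Then $|V|=O(\nu^2)$ and $|J|=\Omega(\beta(\nu))$. In every $U(\sigma)$ and every relation, rename the states of $X\setminus D$ to one new state $\st h$. Let $W(\sigma)=D\cup Z\cup\{\st h\}\cup Y(\sigma)$, where the $Y(\sigma)$ are distinct subsets of equal size of a set $Y$ of $O(\log\nu)$ new states. Define initial states and one-step transitions as in Lemma~\ref{lem:prog}, with $D\cup\{\st h\}\cup Y$ in place of $X$. Lift the result to level $k$.

Now put back each $p\in X\setminus D$ as a single state of level 0. A transition that comes from a pair entering $p$ leads to $p$ instead of $\langle0,\st h\rangle$, and every letter leads from $p$ to $\langle0,\st h\rangle$. The top set for $S\in\K$ consists of $S\setminus D$ and all copies of the states of $D\cup Z\cup\{\st h\}$. The copies of $\st{err}$ form one more top set.

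Each $U(\sigma)$ has at most one state in $X\setminus D$, so the renaming merges no threads. A segment of length $\w^{k-1}$ of a run visits $p$ exactly when the corresponding thread enters $p$. A bad thread does so infinitely often, so its run also visits all copies of $\st h$ cofinally. The proof of Lemma~\ref{lem:prog} therefore applies. The instance has $\nu+O(k\log\nu)$ states and has a controller. By Lemma~\ref{lem:queue}, every controller has at least $|J|!\ge2^{2^{\nu-O(\log\nu)}}$ states.\qed
\end{proof}

\section{Perspectives}

Two polynomial gaps remain in the exponent. For the decision problem, our bounds on the logarithm of the running time differ by a factor $n^3$. At a fixed level $k\ge2$, we determine the logarithm of the worst-case size only up to a factor $n^{O(1)}$ when $m$ is unrestricted.

All our bounds concern the automaton $\A$, and the hard examples owe their difficulty to the limit transitions of the system. It would be useful to know which natural classes of physical systems have short alternating chains, since the parity automaton of Section~\ref{sec:up} then adds little to the size of $\R$.

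\section*{Appendix}

\subsection*{Correctness}

\paragraph{Proof of Lemma~\ref{lem:game}.}
In a controller, keep one initial state, the loops labeled $\emptyset$, and one transition for each state and each nonempty $o$. This only removes executions, and leaves a Mealy machine with a loop $\emptyset$ added at each state. Conversely, any Mealy machine with these loops satisfies (obs) and (unc). It remains to show that such a machine violates (prod) iff one of its plays is in $L$.

Its executions are of two kinds. The first is a play with finitely many letters $\emptyset$ inserted before each letter. Grouping these letters turns accepting $T$-runs on such executions into the accepting $\tau$-runs on the play that avoid $\top$, and conversely. The second is a finite prefix of a play, padded in the same way and followed by $\emptyset^\w$. Some such execution is accepted iff a $\tau$-run on the prefix reaches $Q_\emptyset$. As every prefix extends to a play, this case corresponds to the accepting $\tau$-runs that enter $\top$.\qed

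\paragraph{Proof of Lemma~\ref{lem:rabin}.}
Fix $F\in\F$. Build an automaton on two copies of $Q$, with initial set $I$ in the first copy. On the letter $a$ it moves from the first copy to either copy by $\tau(a)[Q]$, and within the second copy by $\tau(a)[F]$. A transition within the second copy is \emph{$p$-marked} if it lies in $\tau(a)[F,p]$. A run is accepting if it takes infinitely many $p$-marked transitions for each $p\in F$. From such a run we can pick disjoint infinite sets of $p$-marked positions for the different $p$. So this automaton accepts exactly the words having a $\tau$-run from $I$ with limit set $F$.

We determinize it as in \cite{Safra,KPV}, and give the details because the marks are on transitions. A state is an ordered tree, possibly empty. Each node has a name, a nonempty set of states as its label, and a pointer into $F$, which we order cyclically. Siblings have disjoint labels, whose union is a proper subset of the label of their parent. So a tree has at most $2n$ nodes, and with $4n$ names there are $n^{O(n)}$ trees. The initial tree is a root labeled by the initial states. A letter $a$ acts as follows.
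\begin{enumerate}
\item Each node, with label $Y$ and pointer $p$, replaces $Y$ by its set of $a$-successors. It gets a new youngest child, labeled by the successors of $Y$ along $p$-marked $a$-transitions. This child has a fresh name and a fixed initial pointer.
\item A state that occurs in an older sibling of a node is removed from that node and its descendants. Nodes with empty labels are deleted.
\item A node whose label is the union of the labels of its children loses its descendants, advances its pointer and \emph{flashes}.
\end{enumerate}
Each name gives a Rabin pair: the name is eventually present in every tree, and its node flashes infinitely often.

Suppose a pair is satisfied, and consider two consecutive flashes of its node. Every state of the later label is reached from the earlier label by a path containing a $p$-marked transition, where $p$ is the value of the pointer in between. The pointer cycles through $F$, so K\"onig's lemma gives an accepting run.

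Conversely, an accepting run stays in the label of the root. Suppose it stays forever in a node that flashes finitely often. After the last flash it takes a transition marked by the pointer of that node. From then on it is always in a child, and it can only move to older children. So it eventually stays in one child. Since the depth is at most $2n$, some permanent node flashes infinitely often.

The product of these $m$ automata, with all their pairs, is $\R$.\qed

\subsection*{Complexity}

\paragraph{Proof of Lemma~\ref{lem:sum}.}
The \emph{profile} of $e\in\Sg$ consists of the relations $e[P]$ and $e[P,p]$, where $P$ is $Q$ or the source of a limit transition, and $p\in P$. It has polynomial size. We have
\[
(ee')[P]=e[P]\,e'[P],\qquad(ee')[P,p]=e[P,p]\,e'[P]\ \cup\ e[P]\,e'[P,p].
\]
So the profiles of $ee'$ and of $e^+=\bigcup_{j\ge1}e^j$ are obtained by graph reachability.

Let $B_i\in\Sg$ describe all paths on words of length $\w^i$. The profile of $B_0$ is read from $\delta$. A path on a word of length $\w^{i+1}$ is an $\w$-sequence of paths described by $B_i$, followed by a limit transition, and some state recurs at their endpoints. Hence $(q,q')\in B_{i+1}[P]$ iff there are a limit transition $P'\to q'$ with $P'\subseteq P$ and a state $q''$ such that
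\[
(q,q'')\in B_i^+[P]\qquad\text{and}\qquad(q'',q'')\in B_i^+[P',p']\ \text{ for all }p'\in P'.
\]
The same holds with $[P,p]$ in place of $[P]$. This gives the profile of $B_{k-1}$ in fewer than $n$ iterations.

Let $\Delta_a\in\Sg$ describe the one-step transitions with observable part $a$. Then $T_a=\Delta_a$ if $k=1$. Otherwise $T_a=\Delta_aB_{k-1}$, since $1+\w^{k-1}=\w^{k-1}$. Finally, $q\in Q_\emptyset$ iff there are $F\in\F$ and $q''$ with $(q,q'')\in T_\emptyset^+[Q]$ and $(q'',q'')\in T_\emptyset^+[F,p]$ for all $p\in F$. The relations for $\tau(a)$ follow from its definition.\qed

\paragraph{Proof of Theorem~\ref{th:up}.}
The parity automaton has $n^{O(nm)}(nm)^{O(N)}$ states and $O(N)$ priorities. If $m\le\beta(n)$, then $N=nm$ and the number of states is $N^{O(N)}$. Otherwise $\log N=\Theta(n)$ and $nm\le n2^n=O(N\sqrt n)$. Then $nm\log n=O(N\log N)$ and $\log(nm)=O(\log N)$, so the number of states is again $N^{O(N)}$. The same bound holds for the number of nodes of the forest.

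The children of a node are found in time polynomial in the size of $\R$. For a rejecting loop, treat each pair in turn: delete its forbidden transitions and collect the strongly connected components that contain a required one. The children are the maximal loops so collected. For an accepting loop, choose a pair that it satisfies and delete the required transitions of that pair, which lie on no rejecting subloop. Split the rest into strongly connected components, keep the rejecting ones, and repeat in the accepting ones. Thus the parity automaton is built in time $N^{O(N)}\ell^{O(1)}$.

The parity game has $N^{O(N)}\ell$ vertices. By \cite{CJKLS}, a parity game with $v$ vertices and at most $\log v$ priorities is solved in time polynomial in $v$. Adding $2^{O(N)}$ dummy vertices puts our game in this form. A positional winning strategy is found by deleting edges of Cont one at a time, as long as she still wins. By Lemma~\ref{lem:game}, such a strategy exists whenever a controller does, and it gives a controller on the states of the parity automaton. Finally, $N\le n\beta(n)=O(\sqrt n\,2^n)$, so $N\log N=O(n^{3/2}2^n)$.\qed

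\end{document}
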